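# REPEATED LLM CALLS CAN MAKE LABEL ERRORS EXACTLY NONDIFFERENTIAL AT NO EXTRA COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule that decides how often to query a language model also decides which records are mislabeled, and it can thereby reverse a treatment effect. Hard labels exclude every such reversal only if their error probability, given the truth, is the same on easy and difficult records. We show that this requirement costs no calls. Assume only that each record is answered correctly more often than not. For every binary labeling procedure with error *at most* $\alpha$ on all records, there is one with error *exactly* $\alpha$ on all records that uses no more calls in expectation at any difficulty, averaged over the two truths. For symmetric mixture likelihood ratio rules the stopping time is unchanged, and the label is flipped with a probability determined by the last tied vote. Every reported contrast then equals the true contrast times $1-2\alpha$. No response catalog, margin, or gold label is needed. With any finite number of labels, the same idea gives an exact confusion matrix at asymptotically optimal cost. When a margin is known, exactness has a positive but vanishing price of $\Theta(\sqrt\alpha\log(1/\alpha))$ calls beyond Wald's test.

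## 1 INTRODUCTION

Suppose a trial randomizes a training program, and a language model reads each participant's interview to decide whether that person found work. The model is asked repeatedly until its answers agree well enough. Some interviews are harder to read than others, and treatment may change which ones are hard. Anonymous (2026) shows that the most accurate allocation of calls can then give the treatment effect the wrong sign. We show that a provider who can bound the error on every record can also rule out such reversals, for all populations and contrasts at once, without buying more calls.

The repair in that paper needs a known catalog of response probabilities and releases numbers outside $[0,1]$. Its Appendix F leaves unknown response probabilities open. We allow them, and we ask for ordinary hard labels distributed as the truth passed through a known noise channel. Errors of this kind are called nondifferential, and they shrink a contrast by a known factor (Bross, 1954).

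One would expect this to be expensive. The procedure must add exactly the noise that each record lacks, although it never learns how difficult the record is. Bernoulli factories show that this is possible (Keane & O'Brien, 1994). However, any conversion that treats a test as a black box must run it nearly twice when $\alpha$ is small (Proposition 5.2).

Our mechanism uses the last tie. Imagine that the calls continue forever. The vote is tied for a last time $t$ and afterwards always points to the truth. A symmetric procedure that stopped earlier saw the beginning of a random ordering of a tied vote, so its label is a fair coin. A procedure still running at $t$ ends with the correct majority and sees $t$ as its own last tie. The probability $\pi_t$ of still running depends on orderings alone, and not on the record. If the procedure keeps its label with probability $(1-2\alpha)/\pi_t$ and otherwise tosses a coin, its error is exactly $\alpha$.

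The difficulty is that this ratio must not exceed one. We prove that it does not when the rule stops only at leads of at least $\sqrt t$. A separate inequality, with the same threshold, shows that stopping at smaller leads never saves calls.

Section 2 characterizes the labels that never reverse an effect. Section 3 shows that they cost no additional calls. Section 4 treats more than two labels, and Section 5 determines the price when a margin is known. Related work and proofs are in the appendices.

## 2 A FIXED SAMPLER AND LABELS THAT NEVER REVERSE AN EFFECT

A record has a truth $X\in\{0,1\}$. Calls return answers $Y_1,Y_2,\ldots\in\{-1,+1\}$, coded by meaning. Given the record, they are independent with a common unknown mean $\mu$. Our premise is

$$\mu\ne0,\qquad X=\mathbf 1\{\mu>0\}.\tag{1}$$

Write $\Pr_\mu$ for the law of the answers and $S_t=Y_1+\cdots+Y_t$ for the lead. The fair coin law $\Pr_0$ describes no record and serves only for calculation.

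A *labeler* consists of a stopping time $\tau\ge0$ and a label $G\in\{0,1\}$ released at that time. It may randomize and may depend on the treatment arm. We require $\mathbb E_\mu\tau<\infty$ for $\mu\neq0$. Let $\Delta^*$ and $\Delta_G$ be the differences between the two arms in the means of $X$ and $G$. Call the labeler *safe* if $\Delta_G\Delta^*\ge0$ whatever the distributions of records in the two arms.

**Proposition 2.1 (Safe labels have constant error rates).** *A labeler is safe if and only if there are constants $\alpha_0$ and $\lambda\ge0$, common to both arms, such that*

$$\Pr\nolimits_\mu(G=1)=\alpha_0+\lambda X\qquad\text{for every }\mu\ne0.\tag{2}$$

*In that case $\Delta_G=\lambda\Delta^*$. If $\lambda>0$, the labeler has no finite call cap and sometimes contradicts a unanimous vote.*

Thus no choice of stopping rule makes the majority label safe. The decoder must change.

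Our target is error exactly $\alpha$ on every record, which is (2) with $\alpha_0=\alpha$ and $\lambda=1-2\alpha$. The error indicators are then independent Bernoulli$(\alpha)$ variables, independent of all truths, texts, covariates, and assignments. Population least squares slopes with $G$ as the outcome are the true slopes times $\lambda$, in every subgroup. Randomization tests of no effect on $X$ remain exact when run on $G$. Two models or prompts that both satisfy (1) produce data sets with the same distribution.

## 3 EXACT ERROR RATES COST NO ADDITIONAL CALLS

Call a stopping rule *symmetric* if negating all answers leaves its stopping probabilities unchanged. Call it *decisive* if it stops only when

$$S_t^2\ge t.\tag{3}$$

**Theorem 3.1 (Exactness is free).** *Let $0<\alpha<1/2$, and let $(\tau,G)$ be any labeler with $\Pr_\mu(G\ne X)\le\alpha$ for all $\mu\ne0$. There is a labeler $(\tau',G')$ such that, for all $\mu\neq0$,*

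$$\Pr\nolimits_\mu(G'\ne X)=\alpha,\qquad \mathbb E_\mu\tau'\le\tfrac12(\mathbb E_\mu\tau+\mathbb E_{-\mu}\tau).$$

*If $\tau$ is symmetric and decisive, one can take $\tau'=\tau$.*

The statement involves no limit and no constant factor. For symmetric rules it compares costs record by record, so every expected cost guarantee for such tests also holds for exact labels. A labeler that depends on treatment can be converted separately in each arm. Both arms then have the same error, however their costs differ.

The decoder is explicit. For even $t$, put

$$\pi_t=\Pr(\tau>t\mid S_t=0).$$

This is the probability that the rule survives a random ordering of a tied vote, and it does not depend on $\mu$. Let $\gamma$ be the last time before release at which $S_t=0$, counting time zero.

**Theorem 3.2 (The last tie decoder).** *Let $\tau$ be decisive, with $\lambda_*=\Pr_0(\tau=\infty)>0$. Then $\pi_t$ decreases to $\lambda_*$. In (a) and (b), assume also that $\tau$ is almost surely finite for $\mu\ne0$.*

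*(a) For every decoder, the worst case false positive and false negative rates sum to at least $1-\lambda_*$. Some decoder attains this sum with both rates constant across records.*

*(b) Suppose $\tau$ is symmetric and $0<1-2\alpha\le\lambda_*$. Release the majority label, flipped with probability*

$$\frac12\Big(1-\frac{1-2\alpha}{\pi_\gamma}\Big),\tag{4}$$

*or a fair coin if $\tau=0$. The error is exactly $\alpha$ for every $\mu\ne0$.*

*(c) Apply the decoder in (b) at time $\tau\wedge T$, for any odd cap $T$. Conditional on any value of $S_T$, the label differs from the majority of all $T$ answers with probability exactly $\alpha$.*

Part (c) does not use premise (1), and its proof needs only exchangeable answers. With a cap, the reported effect is exactly $1-2\alpha$ times the effect that $T$ calls on every record would have reported.

**An example.** After $a$ positive and $b$ negative answers, the uniform mixture likelihood ratio against a fair coin is

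$$M(a,b)=\frac{2^{a+b}\,a!\,b!}{(a+b+1)!}.\tag{5}$$

Stop when $M\ge1/(2\alpha)$ (Robbins, 1970). Ville's inequality gives $\lambda_*\ge1-2\alpha$. By Lemma C.2 this rule is decisive, as is the corresponding rule for any symmetric mixture.

At $\alpha=.05$, the earliest stops are at votes of 7–0 and 10–1. Hence $\pi_t=1$ for $t\le12$ and $\pi_{14}=3430/3432$. The flip probability is $.05$ if the last tie came by call 12, about $.04974$ if it came at call 14, and no larger afterwards. Late ties occur on the records that are most often stopped wrongly, and the reduced flipping offsets those errors exactly.

An analyst who accepts real numbers can skip the flip. The score $\frac12+\operatorname{sign}(S_\tau)/(2\pi_\gamma)$ is unbiased for $X$ on every record and leaves $[0,1]$ by at most $\alpha/(1-2\alpha)$. This is a repair with no catalog and no further call.

## 4 MORE THAN TWO LABELS AND THE LAST REVISION

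Now let answers lie in any finite alphabet and truths in $\{1,\ldots,K\}$. Write $N_t$ for the tally of the first $t$ answers. A *provisional label* is a function $H_t=H(N_t)$ that takes a label or the value $\varnothing$, meaning undecided, with $H_0=\varnothing$. The plurality answer, undecided at ties, is an example.

Call $n$ a *revision tally* if adding some answer $y$ gives $H(n+y)\notin\{H(n),\varnothing\}$. Under $\Pr(\cdot\mid n)$, the first $|n|$ answers are a uniformly random ordering of $n$. For $0<\beta<1/K$ and $\lambda=1-K\beta$, the target channel is

$$\Pr(G=k\mid\text{record})=\lambda\mathbf 1\{k=X\}+\beta.\tag{6}$$

**Theorem 4.1 (An exact confusion matrix from the last revision).** *Suppose $\tau$ stops only when $H_t\ne\varnothing$, and that for every revision tally $n$ and every label $k$,*

$$\Pr(\tau\le|n|,\ H_\tau=k\mid n)\le\lambda\beta.\tag{7}$$

*Then one decoder, making no further call, satisfies (6) on every record for which, almost surely, $\tau<\infty$ and $H_t=X$ for all large $t$.*

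Condition (7) concerns orderings only and can be met at optimal first order cost. Let $\mathcal Q_1,\ldots,\mathcal Q_K$, $K\ge2$, be disjoint nonempty open subsets of the probability simplex with dense union. Assume that a record's response vector $Q$ lies in $\mathcal Q_X$, and put

$$I(Q)=\inf\Big\{\mathrm{KL}(Q\|Q'):Q'\in\textstyle\bigcup_{j\ne X}\mathcal Q_j\Big\}.$$

**Theorem 4.2 (Optimal cost for every such partition).** *There are labelers, indexed by $\beta$, that satisfy (6) on every record and have*

$$\lim_{\beta\downarrow0}\frac{\mathbb E_Q\tau}{\log(1/\beta)}=\frac1{I(Q)}\qquad\text{for every }Q\in\textstyle\bigcup_k\mathcal Q_k.$$

*No family that releases each wrong label with probability at most $\beta$ has a smaller lower limit. When the truth is the most probable answer, one may stop as soon as some $k$ has $n_k>n_j$ and $M(n_k,n_j)\ge1/(\lambda\beta)$ for all $j\ne k$.*

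The last rule is the mode estimation rule of Jain et al. (2022). Only its output changes.

## 5 THE PRICE OF EXACTNESS WHEN A MARGIN IS KNOWN

Return to binary answers, and suppose that $|\mu|\ge\kappa$ for a known $\kappa\in(0,1)$. Let $W(\alpha)$ be the infimum of $\sup_{|\mu|\ge\kappa}\mathbb E_\mu\tau$ over labelers with error at most $\alpha$ on this class. It is attained by Wald's test, which stops at a fixed lead, randomized between two adjacent leads. Let $W^{=}(\alpha)$ be the same infimum when the error must equal $\alpha$ throughout the class.

**Theorem 5.1 (A vanishing fraction of one call).** *For fixed $\kappa$, as $\alpha\downarrow0$,*

$$W^{=}(\alpha)-W(\alpha)=\Theta\big(\sqrt\alpha\,\log(1/\alpha)\big).$$

Wald's test itself uses order $\log(1/\alpha)$ calls, so the relative price is of order $\sqrt\alpha$. The constants depend on $\kappa$, and the next result shows that they must.

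**Proposition 5.2 (A black box needs nearly two runs).** *For every $\kappa<1$, a labeler with error exactly $\alpha$ on $|\mu|\ge\kappa$ has $\frac12(\mathbb E_1\tau+\mathbb E_{-1}\tau)\ge2(1-2\alpha)$.*

A test known only to have error at most $\alpha$ acts as one call with $\kappa=1-2\alpha$. For small $\alpha$, Theorem 3.1 therefore cannot follow from any conversion that sees only the test's outputs.

**Scope.** Our comparisons hold the worst case error fixed. Easy records receive more errors than under majority release, which Proposition 2.1 makes unavoidable for safe hard labels. Where a model is wrong more often than right, the labels are an exact noisy version of its limiting answer, and that systematic error remains.

Without a margin, any uniform error guarantee below one half needs at least order $\mu^{-2}$ calls on a record. Populations with many near ties therefore call for the capped statement in Theorem 3.2(c). We do not know whether the average over $\pm\mu$ can be removed from Theorem 3.1. For $K>2$ we prove optimality only to first order.

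## A Related work

The reversal problem comes from Anonymous (2026). Its Theorem 6.1 describes the displacements that stopping can produce through the first revision of a label. We use the last revision to cancel them.

An exact labeler is a Bernoulli factory for a step function. Keane & O'Brien (1994) already imply existence on $0<|\mu|<1$, and Nacu & Peres (2005) give exponential tails under a margin. Conditioning on the tally and committing output probability gradually are central to the latter construction and to Łatuszyński et al. (2011). Unbiased estimation by counting orderings goes back to Girshick et al. (1946). To our knowledge, it is new that a factory can run on the stopping time of a test and that the two problems have the same optimal cost.

Sequential tests bound the error (Wald & Wolfowitz, 1948; Farrell, 1964; Robbins, 1970), as do recent rules for modes and ensembles (Jain et al., 2022; Ota et al., 2026; Kalman & Moscovich, 2026). Their actual error varies with the instance. Stein (1945) and Huber (2013) use sequential sampling to free other error distributions from an unknown parameter. Hardt et al. (2016) randomize a classifier to equalize error rates across observed groups, using true labels.

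Lee & Valiant (2021), Wang et al. (2026), and Lin et al. (2026) determine rates for estimating the share of records above a threshold. Their output is one aggregate, which can be cheaper than a label for each record. Liu (2026) analyzes fixed size voting through the changes that occur at ties.

## B Safe labels and the last revision identity

*Proof of Proposition 2.1.* Equation (2) gives $\Delta_G=\lambda\Delta^*$ and hence safety. Conversely, let $m_d(\mu)$ be the probability of label one in arm $d$. Concentrate control on $\mu$ and treatment on $\mu'$, where both have the same truth. Moving mass $\epsilon$ to a record with the other truth makes $\Delta^*=\epsilon$ or $-\epsilon$, according to the arm chosen. Safety and $\epsilon\downarrow0$ give $m_1(\mu')=m_0(\mu)$. This proves (2), and safety forces $\lambda\ge0$.

Under a cap, $\Pr_\mu(G=1)$ is a polynomial that is constant for $\mu>0$, so $\lambda=0$. If $\lambda>0$, some nonempty history releases zero with positive probability, so $\Pr_{1/2}(\tau\ge1,G=0)>0$. Releases at time zero do not depend on $\mu$. By (2), the same probability is therefore positive at $\mu=1$, where all answers are positive. □

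For the next lemma use the notation of Section 4. Suppose that $\pi(n)=\Pr(\tau>|n|\mid n)$ is positive at every revision tally, and fix a target vector $\mathbf c_j$ for each label $j$. Set $V_u=0$ if $H_u=\varnothing$. Otherwise set

$$\gamma(u)=\max\{t<u:H_t\ne H_u\},\qquad V_u=v(N_{\gamma(u)},H_u),$$

where $v$ is defined at revision tallies by

$$\pi(n)\,v(n,j)+\mathbb E\big[V_\tau\mathbf 1\{\tau\le|n|\}\mid n\big]=\mathbf c_j.\tag{8}$$

The expectation involves $v$ only at smaller tallies, so (8) is a recursion. It does not involve the response vector.

**Lemma B.1 (Last revision identity).** *For every $T$, $\mathbb E[V_{\tau\wedge T}\mid N_T]=\mathbf c_{H_T}$ on $\{H_T\ne\varnothing\}$. If $v$ is bounded and, almost surely, $\tau<\infty$ and $H_t=X$ for all large $t$, then $\mathbb EV_\tau=\mathbf c_X$.*

*Proof.* Fix the record and let $\mathcal E_t=\sigma(N_t,Y_{t+1},Y_{t+2},\ldots)$. Given $\mathcal E_t$, the first $t$ answers are a uniformly random ordering of $N_t$.

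For the second claim, put $\Gamma=\max\{t:H_t\ne X\}$. The event $\{\Gamma=t\}$ belongs to $\mathcal E_t$. On this event $N_t$ is a revision tally, and $\tau>t$ implies $H_\tau=X$ and $\gamma(\tau)=t$. Hence, on $\{\Gamma=t\}$,

$$\mathbb E[V_\tau\mid\mathcal E_t]=\pi(N_t)\,v(N_t,X)+\mathbb E[V_\tau\mathbf 1\{\tau\le t\}\mid N_t]=\mathbf c_X.$$

Sum over $t$. For the first claim, repeat the argument with $\tau\wedge T$, $H_T$, and $\gamma(T)$ in place of $\tau$, $X$, and $\Gamma$, noting that $N_T$ is $\mathcal E_t$ measurable for $t<T$. □

## C Proofs that exactness is free

### C.1 Two inequalities with the same threshold

Let $h$ be a binary history with length $s$ and lead $x$. For even $t$, let $B_t(h)$ be the probability that a random ordering of a tied vote of length $t$ begins with $h$. It is zero when $t<s$.

**Lemma C.1 (Large leads).** *If $x^2\ge s$, then $B_t(h)$ is nondecreasing in $t$ and converges to $2^{-s}$.*

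*Proof.* The empty history is trivial, so let $s\ge1$. If $h$ has $a$ positive and $b$ negative answers, then $B_t(h)=(t/2)_a(t/2)_b/(t)_s$ for $t\ge s$, in falling factorials. This gives the limit. If $B_t(h)=0$, there is nothing more to prove. Otherwise put $u=t+2$ and $m=u-s$. Then

$$\frac{B_{t+2}(h)}{B_t(h)}=\frac{u\,m(m-1)}{(u-1)(m^2-x^2)}.$$

The denominator is positive. The numerator exceeds it by $(u-1)x^2-ms$, which is nonnegative because $m\le u-1$ and $s\le x^2$. □

**Lemma C.2 (Small leads).** *If $x^2<s$, then $\frac12\{\Pr_\mu(h)+\Pr_{-\mu}(h)\}<\Pr_0(h)$ for every $\mu\ne0$.*

*Proof.* The history is not unanimous, so the left side vanishes at $|\mu|=1$. Otherwise write $|\mu|=\tanh\vartheta$. The ratio of the two sides is $\cosh(x\vartheta)/\cosh^s\vartheta$. For integer $x$, we have $|x|\tanh(|x|\vartheta)\le x^2\tanh\vartheta$. Integrating gives $\log\cosh(x\vartheta)\le x^2\log\cosh\vartheta<s\log\cosh\vartheta$. □

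### C.2 The decoder

*Proof of Theorem 3.2.* Let $\omega(h)$ be the probability of stopping exactly at $h$, given that the answers begin with $h$. Put $\nu_t(h)=\omega(h)B_t(h)$. By Lemma C.1 and monotone convergence,

$$1-\pi_t=\sum_h\nu_t(h)\ \uparrow\ \sum_h\omega(h)2^{-|h|}=1-\lambda_*.$$

(a) For any stopping rule and decoder, Fatou's lemma over finite histories gives

$$\Pr\nolimits_0(\tau<\infty,G=1)\le\liminf_{\mu\uparrow0}\Pr\nolimits_\mu(G=1).$$

The same holds for label zero as $\mu\downarrow0$. Therefore

$$\Pr\nolimits_0(\tau<\infty)\le\sup_{\mu<0}\Pr\nolimits_\mu(G=1)+\sup_{\mu>0}\Pr\nolimits_\mu(G=0).\tag{9}$$

For attainment, use Lemma B.1 with the majority as provisional label, undecided at ties, and with scalar targets $\pm1$. The revision tallies are the ties, and (8) reads

$$\pi_tv_t^\pm+\sum_h\nu_t(h)V(h)=\pm1.\tag{10}$$

In particular, $v_t^+-v_t^-=2/\pi_t$ and $v_0^\pm=\pm1/\pi_0$.

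We claim that the intervals $[v_t^-,v_t^+]$ increase with $t$. Suppose this holds through $t$. For $|h|\le t+2$, the value $V(h)$ is zero or equals some $v_u^\pm$ with $u\le t$. It therefore lies in $[v_t^-,v_t^+]$. Subtracting (10) at $t$ from (10) at $t+2$ gives

$$\pi_{t+2}(v_{t+2}^\pm-v_t^\pm)=\sum_h\{\nu_{t+2}(h)-\nu_t(h)\}\{v_t^\pm-V(h)\}.$$

The first factor in each term is nonnegative by Lemma C.1. Hence $v_{t+2}^+\ge v_t^+$ and $v_{t+2}^-\le v_t^-$, which proves the claim.

All values of $V$ thus lie in a limiting interval $[v^-,v^+]$ of length $2/\lambda_*$. Release one with probability $\lambda_*(V_\tau-v^-)/2$. Since $\mathbb E_\mu V_\tau=2X-1$, equation (2) holds with $\lambda=\lambda_*$. The two error rates are constant and sum to $1-\lambda_*$.

(b) and (c). For a symmetric rule, induction shows that $V(-h)=-V(h)$ and that the sum in (10) vanishes. Hence $v_t^\pm=\pm1/\pi_t$. Decoder (4) releases one with probability $\frac12+\frac12(1-2\alpha)V$, which lies in $[0,1]$ because $\pi_t\ge\lambda_*$. The two parts of Lemma B.1 give the two claims. □

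### C.3 Small leads never save calls

*Proof of Theorem 3.1.* Put $\lambda=1-2\alpha$. By (9), $\Pr_0(\tau=\infty)\ge\lambda$, so Theorem 3.2(b) settles the symmetric decisive case. In general, it suffices to find a decisive member of the set $\mathcal R$ of symmetric rules $\sigma$ satisfying

$$\Pr\nolimits_0(\sigma=\infty)\ge\lambda,\qquad\mathbb E_\mu\sigma\le\tfrac12(\mathbb E_\mu\tau+\mathbb E_{-\mu}\tau)\quad\text{for all }\mu\ne0.$$

This set is nonempty: toss a coin to decide whether to negate all answers, and run $\tau$.

Describe a rule by its survival probabilities $r(h)=\Pr(\sigma>|h|\mid\text{the answers begin with }h)$. They satisfy $0\le r(hy)\le r(h)\le1$. Every such function is realized by drawing one uniform $U$ and stopping when $r(h)\le U$. These functions form a compact set in the product topology. Moreover,

$$\mathbb E_\mu\sigma=\sum_hr(h)\Pr\nolimits_\mu(h),\qquad\Pr\nolimits_0(\sigma=\infty)=\inf_t\sum_{|h|=t}r(h)2^{-t}$$

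are lower and upper semicontinuous, respectively. Hence $\mathcal R$ is compact, and some $\sigma\in\mathcal R$ minimizes $\mathbb E_{1/2}\sigma$.

Let $\rho_\mu=\Pr_\mu(\sigma<\infty,\ S_\sigma^2<\sigma)$, and suppose that $\rho_0>0$. Symmetry and Lemma C.2 give $\rho_\mu<\rho_0\le1-\lambda$ for all $\mu\ne0$. Define a new symmetric rule $\sigma'$ as follows. With probability $\rho_0$, stop immediately. Otherwise run $\sigma$, and restart it on fresh answers whenever a run ends with a lead that violates (3). Summing over the number of restarts gives

$$\Pr\nolimits_0(\sigma'=\infty)=(1-\rho_0)\sum_{k\ge0}\rho_0^k\Pr\nolimits_0(\sigma=\infty)=\Pr\nolimits_0(\sigma=\infty),$$

$$\mathbb E_\mu\sigma'=\frac{1-\rho_0}{1-\rho_\mu}\,\mathbb E_\mu\sigma<\mathbb E_\mu\sigma\qquad(\mu\ne0).$$

The inequality is strict because $\lambda\le\Pr(\sigma>0)\le\mathbb E_\mu\sigma<\infty$. Thus $\sigma'\in\mathcal R$ contradicts minimality. It follows that $\rho_0=0$, so $\sigma$ is decisive. □

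## D Proofs for more than two labels

*Proof of Theorem 4.1.* By (7), $\pi(n)\ge1-K\lambda\beta\ge\lambda$ at every revision tally. In (8), let $\mathbf c_j$ be the probability vector (6) for truth $j$, and write $s(n)$ for the expectation term. We show by induction on $|n|$ that $v(n,j)$ is a probability vector whose coordinates other than $j$ are at most $\beta/\lambda$.

Assume this for smaller tallies. Then $s(n)$ is nonnegative and its coordinates sum to $1-\pi(n)$. Separating the stops with $H_\tau=k$ from the others, (7) gives

$$s_k(n)\le\lambda\beta+(K-1)\lambda\beta\cdot\frac\beta\lambda\le\beta.$$

Every coordinate of $\mathbf c_j$ is at least $\beta$. Hence $v(n,j)=\{\mathbf c_j-s(n)\}/\pi(n)$ is nonnegative and sums to one, and its coordinates other than $j$ are at most $\beta/\lambda$. Draw $G$ from $V_\tau$ and apply Lemma B.1. □

*Proof of Theorem 4.2.* Let $d$ be the alphabet size, $\delta=\lambda\beta$, and $\widehat Q_t=N_t/t$. Let $A_k$ be the closure of $\bigcup_{j\ne k}\mathcal Q_j$, and put $I_k(Q)=\min_{Q'\in A_k}\mathrm{KL}(Q\|Q')$. This function is lower semicontinuous and equals $I(Q)\in(0,\infty)$ on $\mathcal Q_k$. For $t\ge1$, let $H_t$ be the least $k$ with $\widehat Q_t\in\overline{\mathcal Q_k}$. By the strong law, $H_t=X$ eventually. Stop at the first $s\ge1$ with

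$$sI_{H_s}(\widehat Q_s)\ge\ell_s:=\log(1/\delta)+(3d+3)\log(s+1).$$

**Condition (7).** We use two bounds from the method of types (Cover & Thomas, 2006, Chapter 11). For a tally $n'$ of size $u$ and any $Q'$,

$$\Pr\nolimits_{n'/u}(N_u=n')\ge(u+1)^{-d},\qquad\Pr\nolimits_{Q'}\{s\,\mathrm{KL}(\widehat Q_s\|Q')\ge\ell\}\le(s+1)^de^{-\ell}.$$

A history $h$ of length $1\le s\le u$ with counts $a_y$ has $\Pr(h\mid n')=\prod_y(n'_y)_{a_y}/(u)_s$. We claim that

$$\Pr(h\mid n')\le(s+1)^{2d}\Pr\nolimits_{n'/u}(h).$$

For $u<(s+1)^2$, this follows from the first bound. For larger $u$, it follows from $u^s/(u)_s\le2$. The same product formula gives $\Pr(h\mid n)\le(s+1)\Pr(h\mid n+y)$ when $s\le|n|$.

Condition (7) is trivial at the empty tally. Let $n$ be any other revision tally, with revising answer $y$, and fix $k$. One of $n$ and $n+y$ has a provisional label other than $k$, so its normalized vector $Q'$ lies in $A_k$. For $s\le|n|$,

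$$\Pr(\tau=s,H_s=k\mid n)\le(s+1)^{2d+1}\Pr\nolimits_{Q'}\{s\,\mathrm{KL}(\widehat Q_s\|Q')\ge\ell_s\}\le\frac{\delta}{(s+1)^2}.$$

Summing over $s\ge1$ gives (7).

**Cost.** Fix $Q\in\mathcal Q_k$ and $0<I'<I(Q)$. Some neighborhood of $Q$ lies in $\mathcal Q_k$ and has $I_k>I'$ throughout. The probability that $\widehat Q_s$ lies outside it decays exponentially, uniformly in $\beta$. Once $sI'\ge\ell_s$, the event $\tau>s$ requires $\widehat Q_s$ to lie outside it. Hence $\mathbb E_Q\tau$ is finite and at most $(1+o(1))\log(1/\beta)/I'$. Let $I'\uparrow I(Q)$. Theorem 4.1 supplies the decoder.

For the lower bound, take $Q'\in\mathcal Q_j$ with $j\ne k$. Wald's identity and data processing for the event $\{G=k\}$ give

$$\mathbb E_Q\tau\cdot\mathrm{KL}(Q\|Q')\ge(1-K\beta)\log(1/\beta)-\log2.$$

Take the infimum over $Q'$.

**Plurality.** Let $H_t$ be the unique leader, undecided at ties. Every revision tally $n$ is tied at the top, so each $k$ has a rival $j$ with $n_j\ge n_k$. A stop for $k$ requires the subsequence of answers $k$ and $j$ to enter

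$$D=\{(a,b):a>b,\ M(a,b)\ge1/\delta\}.$$

This subsequence is a random ordering of $(n_k,n_j)$. Generate it from a random ordering of $(n_j,n_j)$ by deleting $n_j-n_k$ randomly chosen answers $k$. The set $D$ is closed under increasing $a$, because $M(a+1,b)/M(a,b)=2(a+1)/(a+b+2)$. So if the shorter ordering enters $D$, the tied ordering does too.

All points of $D$ satisfy (3), by Lemma C.2. Lemma C.1, summed over first entry histories, bounds the entry probability by its value under $\Pr_0$. That value is at most $\delta$ by Ville's inequality, which proves (7).

Finally, let $Q'$ be $\widehat Q_s$ with coordinates $k$ and $j$ replaced by their average. Then $Q'\in A_k$. Since binomial probabilities are at most one, the counts at time $s$ satisfy

$$\log M(n_k,n_j)\ge s\,\mathrm{KL}(\widehat Q_s\|Q')-\log(s+1)\ge sI_k(\widehat Q_s)-\log(s+1).$$

The plurality rule therefore stops no later than the general rule. □

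## E Proofs for a known margin

Constants $c,C>0$ depend only on $\kappa$ and may change between lines. If $|\mu|=\tanh\vartheta$, the rule that releases the majority at lead $\pm j$ has error $1/(1+e^{2j\vartheta})$ and expected cost $j\tanh(j\vartheta)/\tanh\vartheta$. Both are nonincreasing in $|\mu|$. At $\kappa=\tanh\theta$, denote them by $e_j$ and $\phi_j=jz_j/\kappa$, where $z_j=1-2e_j$.

Let $\overline W$ interpolate the points $(e_j,\phi_j)$ linearly. Mixing adjacent leads gives $W\le\overline W$. As in Lemma G.1 of Anonymous (2026), the slopes

$$\Lambda_j=\frac{\phi_{j+1}-\phi_j}{e_j-e_{j+1}}=\frac2\kappa\Big(j+1+\frac{z_j}{z_{j+1}-z_j}\Big)$$

are strictly increasing. Also $\Lambda_j\asymp1/e_j$ and $\Lambda_{j+1}/\Lambda_j\to e^{2\theta}>1$. Choose $m$ with $e_{m+1}<\alpha\le e_m$, so that $m\asymp\log(1/\alpha)$.

*Proof of Theorem 5.1.* **Lower bound.** Put $\Lambda=\Lambda_m\asymp1/\alpha$ and $g_j=\phi_j-\phi_m+\Lambda(e_j-e_m)$. The increments are $g_{j+1}-g_j=(\Lambda_j-\Lambda)(e_j-e_{j+1})$. Therefore $g_m=g_{m+1}=0$ and

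$$g_j\ge c\Lambda e_j\quad(j<m),\qquad g_j\ge c(\phi_j-\phi_{m+1})\quad(j>m).\tag{11}$$

Let $\xi=2X-1$ be a fair sign and $\mu=\kappa\xi$. Given $\xi$, the process $Z_t=\xi S_t-\kappa t$ is a centered random walk with step variance at most one. The posterior mean of $\xi$ is $\tanh(\theta S_t)$. Wald's identity thus gives $\mathbb E\sigma=\mathbb E\phi_{|S_\sigma|}$ for every stopping rule $\sigma$ with finite mean.

Take a labeler with error at most $\alpha$. Put $J=|S_\tau|$, and let $A$ be the event that it releases a strict minority label. Its error is $\mathbb Ee_J+\mathbb E[z_J;A]$. Hence

$$R:=\mathbb E\tau-\overline W(\alpha)\ge\mathbb Eg_J+\Lambda\,\mathbb E[z_J;A]\ge0.\tag{12}$$

This recovers the classical equality $W=\overline W$.

Now suppose the error equals $\alpha$ throughout the class. For $\vartheta>\theta$, the likelihood ratio of margin $\tanh\vartheta$ to margin $\kappa$ is

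$$L=e^{(\vartheta-\theta)\xi S_\tau}(\cosh\theta/\cosh\vartheta)^\tau.$$

Exactness gives $\mathbb E[\log L;G=X]\le\mathbb E[L-1;G=X]=0$. Dividing by $\vartheta-\theta$ and letting $\vartheta\downarrow\theta$ gives $\mathbb E[Z_\tau;G=X]\le0$. Since $\mathbb EZ_\tau=0$,

$$\mathbb E[Z_\tau;G\ne X]\ge0.\tag{13}$$

Let $F=\{G\ne X,\ \xi S_\tau>-m\}$. Outside $A$, this event requires $J<m$, and on $A$ we have $z_J\ge\kappa$. By (11) and (12),

$$\Pr(F)\le\mathbb E[e_J;J<m]+\Pr(A)\le CR\alpha.$$

Let $\sigma$ be the earlier of $\tau$ and the first time that $|S_t|=m+1$. Then $Z_\sigma\le m+1$ and

$$\mathbb E(Z_\tau-Z_\sigma)^2\le\mathbb E(\tau-\sigma)=\mathbb E[\phi_J-\phi_{|S_\sigma|}]\le\mathbb E(\phi_J-\phi_{m+1})_+\le CR.$$

Errors outside $F$ have $Z_\tau\le-m$. By (13) and Cauchy–Schwarz,

$$0\le-m\{\alpha-\Pr(F)\}+(m+1)\Pr(F)+\sqrt{CR\Pr(F)}.$$

Thus $m\alpha\le CR(m\alpha+\sqrt\alpha)$. Since $m\sqrt\alpha\to0$, we obtain $R\ge cm\sqrt\alpha$.

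**Upper bound.** We use the linear factory of Huber (2016). Given $C_0>1$, $\epsilon\in(0,1)$, and a coin of unknown probability $p$ with $C_0p\le1-\epsilon$, it produces a coin of probability $C_0p$ using at most $9.5C_0/\epsilon$ flips in expectation.

Write $w=1-\mu^2$ and $w_0=1-\kappa^2$. Put $w_1=(1+\sqrt\alpha)w_0$, which is below one for small $\alpha$. Choose a mixture of adjacent leads whose error at $w_1$ is $\alpha$, and let $f(w)$ be twice its error at $w$. The leads are $O(m)$, so the error formula gives $0\le f'/f\le Cm$ on $[w_0,w_1]$. The error at $w_0$ is therefore at least $\alpha(1-Cm\sqrt\alpha)$. The slope of $W$ in this range is $O(1/\alpha)$ in magnitude, so the rule costs at most $W(\alpha)+Cm\sqrt\alpha$ on the class.

By the gambler's ruin formula, $f(w)$ is the probability that the vote, if continued, would tie again after the stop. A tied history of length $2n$ has probability $4^{-n}w^n$. Hence $f(w)=\sum_nq_nw^n$ with $q_n\ge0$.

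Two fresh answers disagree with probability $w/2$. The linear factory turns this into a coin of probability $w/w_1$ at expected cost $C/\sqrt\alpha$. Draw $n$ with probability $q_nw_1^n/f(w_1)$ and multiply $n$ independent such coins. The result is a coin of probability $f(w)/(2\alpha)$. The mean of $n$ is $w_1f'(w_1)/f(w_1)\le Cm$, so this coin costs at most $Cm/\sqrt\alpha$ calls in expectation.

Finally, draw $k\ge0$ with probability $(1-2\alpha)(2\alpha)^k$ and generate $k$ of these coins. Keep the majority label if all succeed, and otherwise release a fair coin. The label is kept with probability $(1-2\alpha)/(1-f(w))$, independently of its value. Its correctness, coded as $\pm1$, had mean $1-f(w)$ and now has mean $1-2\alpha$. The error is thus exactly $\alpha$. Since $\mathbb Ek=O(\alpha)$, the added cost is $O(m\sqrt\alpha)$. □

*Proof of Proposition 5.2.* Let $u_g$ be the probability of releasing $g$ after exactly one call, given that the first answer points to $g$. Consider a record with a small probability $p>0$ of a positive answer. Counting only the history $(+1)$ and histories with no positive answer,

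$$\alpha\ge pu_1+\mathbb E_{-1}[(1-p)^\tau;G=1]\ge pu_1+\alpha-p\,\mathbb E_{-1}[\tau;G=1].$$

So $\mathbb E_{-1}[\tau;G=1]\ge u_1$. At $\mu=-1$, label zero has probability $1-\alpha$. At most $\alpha$ of this mass is released with no call, and $u_0$ is released after one call. Hence $\mathbb E_{-1}[\tau;G=0]\ge2(1-2\alpha)-u_0$. Together these give $\mathbb E_{-1}\tau\ge2(1-2\alpha)+u_1-u_0$. Add the reflected inequality. □
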